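# A Power-Smoothed Newton Method for Quadratic Programming with Polylogarithmic Iteration Bounds for Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of Newton steps needed to solve, warmstart and track convex quadratic programs (QPs). The hyperbola underlying the smoothed Fischer-Burmeister function is replaced by a power law whose exponent $p$ is logarithmic in the size, scale and accuracy of the problem. On every feasible strictly convex QP, the resulting method reduces the residual of an initial guess from $\bar\pi$ to $2\tau$ in $O(\Gamma^2p\log(2+\bar\pi/\tau))$ full Newton steps. Here $\Gamma$ is the max-norm Lipschitz constant of the optimal slack, and no constraint qualification is required. We then bound $\Gamma$ uniformly in the horizon $N$ and the sampling period $h$ for linear model predictive control with polyhedral hard constraints on a minimum phase output of relative degree one, together with arbitrary linear soft state constraints. These problems are therefore solved by $O(\log^2(N/(h\tau)))$ Riccati recursions, whereas existing bounds grow like $\sqrt N$. One Newton step per sample tracks the optimal constrained outputs with error $O(h\log(N/h))$ through arbitrary active set changes.

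## I. Introduction

An optimizer inside a feedback loop must finish before a deadline, so its worst-case iteration count matters as much as its typical speed. The main example is linear model predictive control (MPC), which poses a convex quadratic program (QP) at each sampling instant. With a horizon of $N$ stages, a Riccati recursion computes one Newton step in $O(N)$ operations [1]. It is much less clear how many steps are needed, and how many are saved by starting from the previous solution.

Liao-McPherson, Huang and Kolmanovsky [2] proposed FBRS, which applies Newton's method to a smoothed Fischer-Burmeister (FB) [3] reformulation of the optimality conditions. Their experiments show a large benefit from warmstarting. Their analysis assumes linearly independent active constraints and has instance-dependent constants. They name better smoothing updates and non-unique multipliers as topics for further work.

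The available complexity bounds deteriorate as the horizon grows or the sampling period $h$ shrinks. For $q$ constraints and accuracy $\tau$, interior point methods take $O(\sqrt q\log(1/\tau))$ steps [4], [5]. The same order was recently reached by a smoothing Newton method [6]. In MPC, $q$ is proportional to $N$. The noninterior bound of [7] is instead polynomial in a condition measure, and state constrained problems become ill-conditioned as $h\to0$. Primal-dual active set iteration counts roughly double with each mesh refinement even for the one-dimensional obstacle problem [8], which is an integrator with a state bound. Results for a fixed number of steps per sample [9], [10] are local and rely on regularity of the solution. A semismooth Newton method in continuous time is analyzed in [11].

This paper shows that a different smoothing law removes the polynomial dependence on $N$ and $1/h$ for a broad class of MPC problems. Firstly, for any strictly convex QP we obtain an iteration bound governed by the sensitivity $\Gamma$ of the solution, with size and scale entering otherwise only through logarithms (Theorems 1 and 2). Secondly, we prove that $\Gamma$ is bounded independently of $N$ and $h$ for the MPC problems of Section II (Theorem 3). The constraints may be redundant and the multipliers non-unique. Finally, we deduce polylogarithmic cold and warm start bounds (Theorem 4) and a tracking bound for one step per sample (Corollary 1).

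The square-root bound has been improved before under sign conditions. Vladu [12] obtains $\tilde O(q^{1/3})$ iterations for M-matrix Hessians with nonnegativity constraints, and [13] treats the related scaling problem. Multigrid rates for scalar obstacle problems are given in [14]. Our Hessians need not have a sign pattern, and our constraints need not be bounds. Linear programs of small treewidth can be solved in nearly linear time [15], but this is achieved by making about $\sqrt q$ iterations individually cheap.

Several ingredients have precedents. Inverse power barriers are classical [16], and barrier degrees of logarithmic size appear in [17]. Max-norm analyses of Newton steps are used in [7] and [18]. The constant $\Gamma$ is a relative of the error bound constant in [19]. Our maximum principle (Lemma 4) is inspired by the work of Dupuis and Ishii on the Skorokhod problem [20] and by Meshulam's theorem on iterated projections [21]. Exponential weights are an established tool for horizon-uniform estimates [22].

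The MPC results do not cover hard constraints of higher relative degree, or simultaneous hard constraints on an output and on the input that drives it. Theorems 1 and 2 apply to those problems, but we give no uniform bound on their $\Gamma$.

*Notation*: Products, quotients, powers, minima and inequalities of vectors are taken entrywise, and $a_+=\max(a,0)$. The vector of ones is $\mathbf 1$, and $S_i$ is row $i$ of $S$. The Euclidean and maximum norms, and the operator norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The set of nonnegative diagonal matrices is $\mathcal D$. Arithmetic is exact.

## II. Problem formulation

### A. Quadratic programs

Consider the problem with $q\ge1$ constraints

$$\min_z\ J(z)=\tfrac12z^THz+f^Tz\quad\text{s.t.}\quad Az\le b.\tag{1}$$

**Assumption 1 (A1).** $H\succ0$ and (1) is feasible.

For $v\in\mathbb R^q$, the minimizer of the Lagrangian and its slack are

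$$z(v)=-H^{-1}(f+A^Tv),\qquad y(v)=b-Az(v)=c+Gv,\tag{2}$$

where $G=AH^{-1}A^T$ and $c=b+AH^{-1}f$. A vector $v$ is an optimal multiplier exactly when $v\ge0$, $y(v)\ge0$ and $v^Ty(v)=0$. The solution $z^*$ and its slack $y^*$ are unique, although the multiplier need not be.

Fix a positive number $g\ge\|G\|_\infty$. We measure accuracy by the scaled natural residual

$$\pi(v)=\|\min(gv,\,y(v))\|_\infty.\tag{3}$$

We write $\Omega=J(z^*)-\min_zJ(z)$ for the increase in cost caused by the constraints.

### B. Predictive control problems

The control problem of interest is

$$\begin{aligned}
\min\ &\frac h2\sum_{k=0}^{N-1}\left(x_{k+1}^TQx_{k+1}+u_k^TRu_k+\|\sigma_{k+1}\|^2\right)+\frac12x_N^TPx_N\\
\text{s.t. }&x_{k+1}=x_k+h(\Phi x_k+\Psi u_k),\qquad k=0,\dots,N-1,\\
&SCx_k\le\beta_k,\qquad Wx_k-\sigma_k\le\gamma_k,\qquad k=1,\dots,N.
\end{aligned}\tag{4}$$

The matrices are fixed, with $Q,R\succ0$, $P\succeq0$ and $S\ne0$. The horizon $N$, the period $h$, the initial state $x_0$ and the bounds $\beta_k,\gamma_k\ge0$ may vary. The output $Cx\in\mathbb R^m$ is subject to hard polyhedral constraints, and the rows of $W$ define soft constraints. No rank condition is placed on $S$ or $W$. Eliminating the states gives (1) with $z=(u,\sigma)$.

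**Assumption 2 (A2).** $C\Psi$ has full row rank.

**Assumption 3 (A3).** For some gain $K$, the matrix $\Phi_K=\Phi+\Psi K$ is Hurwitz and maps $\ker C$ into itself.

These say that the output has relative degree one and stabilizable zero dynamics. A standard example is a stable plant in incremental form. There $Cx$ is the actuator value, $u$ is its rate of change, and $K=-C$. The actuator limits are hard and the plant constraints are soft. If the prediction time $Nh$ is bounded, (A3) can be dropped (Remark 3).

## III. Some concepts from sensitivity analysis

For $D\in\mathcal D$, the matrix $GD$ has the same eigenvalues as $D^{1/2}GD^{1/2}\succeq0$. We may therefore define

$$\Gamma=\sup_{D\in\mathcal D}\|(I+GD)^{-1}\|_\infty\ \ge1.\tag{5}$$

**Proposition 1.** *Under (A1) the following hold.*

1. *$(I+GD)^{-1}r=r-Az$, where $z$ minimizes $\frac12z^THz+\frac12(Az-r)^TD(Az-r)$.*
2. *$\Gamma$ is the smallest constant such that the optimal slacks of any two feasible QPs with matrices $H,A$ satisfy $\|y-y'\|_\infty\le\Gamma\|c-c'\|_\infty$.*
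3. *$\|y(v)-y^*\|_\infty\le3\Gamma\pi(v)$ for every $v$.*

*Proof.* Result 1: With $w=r-Az$, stationarity gives $z=H^{-1}A^TDw$. Hence $w=r-GDw$.

Result 2: The differences of two optimal pairs satisfy $\Delta y=\Delta c+G\Delta v$ and $\Delta v_i\Delta y_i\le0$. For $t>0$ let $w=\Delta y-t\Delta v$. Then $w_i\Delta v_i<0$ whenever $\Delta v_i\neq0$, so $\Delta v=-Dw$ for some $D\in\mathcal D$. It follows that $(I+GD)w=\Delta c-t\Delta v$, and letting $t\to0$ gives the bound.

Conversely, given $D$ and $r$, let $w=(I+GD)^{-1}r$ and $a=-Dw$. The pairs $(a_+,w_+)$ and $((-a)_+,(-w)_+)$ are complementary. They are therefore optimal for two vectors $c,c'$ with $c-c'=w-Ga=r$, and their slacks differ by $w$.

Result 3: Let $r=\min(gv,y(v))$. The pair $(v-r/g,\ y(v)-r)$ is optimal for $c'=c-r+Gr/g$, and $\|c'-c\|_\infty\le2\pi(v)$. Apply Result 2 and the triangle inequality. ∎

In particular $\Gamma$ is finite, because the solution is continuous and piecewise affine on the convex set of feasible right-hand sides [23].

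## IV. The Algorithm and its Properties

The smoothed FB function $\phi_\varepsilon(a,b)=a+b-\sqrt{a^2+b^2+\varepsilon^2}$ vanishes on the positive branch of $2ab=\varepsilon^2$. We apply this relation to a $p$-th root of the multiplier, $a=\frac\varepsilon2(pgv/\varepsilon)^{1/p}$, and to a shifted slack $y+\varepsilon d$. Solving for the slack gives, for $v>0$, the system

$$F_{\varepsilon,d}(z,v)=\begin{bmatrix}Hz+f+A^Tv\\ b-Az+\varepsilon d-s_\varepsilon(v)\end{bmatrix}=0,\qquad s_\varepsilon(v)=\varepsilon\Big(\frac{\varepsilon}{pgv}\Big)^{1/p}.\tag{6}$$

For $p=1$ and $d=0$, its roots are those of the FBRS equations up to scaling. In that case the slacks of the nearly active constraints vary as widely as their multipliers. A logarithmic exponent compresses this range to a constant factor, which is what permits an analysis in the maximum norm.

Given a tolerance $\tau>0$ and a guess $\bar v\in\mathbb R^q$, choose $L$ such that

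$$L\ge q+g\Omega/\tau^2,\qquad g\|\bar v\|_\infty\le2L\tau,\tag{7}$$

and set

$$p=50+10\ln L,\qquad\eta=\frac1{400\Gamma^2},\qquad\alpha=\frac{\eta}{40p}.\tag{8}$$

Any upper bound may be used in place of $\Gamma$. The function $p\ln(8/7)-\ln(5p)$ is positive at $50$ and has derivative above $1/10$ thereafter, so

$$(8/7)^p\ge5pL.\tag{9}$$

**Algorithm 1** (power-smoothed Newton method)

1. Set $\bar y=y(\bar v)$, $\bar\pi=\pi(\bar v)$ and $\varepsilon=\max(\tau,8\bar\pi)$.
2. Set $v_i=\frac{\varepsilon}{pg}\big(1+(\bar y_i)_+/\varepsilon\big)^{-p}$ for each $i$. If $\bar y_i\le\bar\pi$, add $(\bar v_i)_+$ to $v_i$.
3. Set $z=z(v)$ and $d=(s_\varepsilon(v)-y(v))/\varepsilon$.
4. While $\varepsilon>\tau$ or $d\ne2\cdot\mathbf 1$:
   - Set $\varepsilon\leftarrow\max(\tau,(1-\alpha)\varepsilon)$ and $d_i\leftarrow\min(2,d_i+\alpha)$ for each $i$.
   - Update $(z,v)$ by one full Newton step on $F_{\varepsilon,d}$.
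5. Return $(z,v)$.

The guess need not be feasible, and there is no linesearch. Section VI shows that the number of steps is logarithmic in $\bar\pi/\tau$. It also shows that, once $\varepsilon=\tau$, one step absorbs any change in $c$ of size $\alpha\tau$.

**Remark 1.** If $\Gamma$ is unknown, run the algorithm with the trial values $1,2,4,\dots$. Abandon a run if a multiplier becomes nonpositive, and stop when a run ends with $\pi(v)\le2\tau$. The run lengths grow geometrically, so the total cost increases only by a constant factor. The numerical constants in (8) were chosen to keep the proofs short.

## V. The Iteration Matrix and Computation of Step Directions

Write $s=s_\varepsilon(v)$ and $D=\operatorname{diag}(pv/s)$, and let $F_1,F_2$ be the blocks of (6). The Newton system is

$$\begin{bmatrix}H&A^T\\-A&D^{-1}\end{bmatrix}\begin{bmatrix}\Delta z\\\Delta v\end{bmatrix}=-\begin{bmatrix}F_1\\F_2\end{bmatrix}.\tag{10}$$

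Eliminating $\Delta v$ leaves the positive definite matrix $H+A^TDA$, as in [2]. For (4) this is the Hessian of an unconstrained linear-quadratic problem, so a step costs one Riccati recursion.

Since $z$ enters (6) only through linear terms, the new point $(z^+,v^+)$ depends only on $v$, and $z^+=z(v^+)$. We measure the distance from a root by

$$\xi=p\left(\frac{y(v)+\varepsilon d}{s_\varepsilon(v)}-\mathbf 1\right).\tag{11}$$

**Lemma 1.** *Suppose $v>0$, $s\ge\frac\varepsilon4\mathbf 1$ and $\|\xi\|_\infty\le\eta$. Then $v^+>0$ and*

$$\|\xi^+\|_\infty\le169\,\Gamma^2\|\xi\|_\infty^2\le\eta/2.$$

*Proof.* We may take $z=z(v)$. With $\Delta y=-A\Delta z$, system (10) reads

$$\Delta y=G\Delta v,\qquad\Delta v=-D\Delta y-v\xi.$$

Thus $\Delta y=-TG(v\xi)$, where $T=(I+GD)^{-1}$.

Split $v\xi=Da+a'$ as follows. If $s_i\le\varepsilon$, take $a_i=s_i\xi_i/p$ and $a_i'=0$. Otherwise take $a_i=0$ and $a_i'=v_i\xi_i$, and note that $v_i<\varepsilon/(pg)$. Both $\|a\|_\infty$ and $\|Ga'\|_\infty$ are at most $\varepsilon\|\xi\|_\infty/p$. Since $TGD=I-T$,

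$$\|\Delta y\|_\infty\le(1+2\Gamma)\,\varepsilon\|\xi\|_\infty/p.$$

The relative step $w=\Delta v/v=-\xi-p\Delta y/s$ therefore satisfies

$$\|w\|_\infty\le(5+8\Gamma)\|\xi\|_\infty\le13\Gamma\|\xi\|_\infty\le1/4.$$

In particular $v^+>0$.

The new shifted slack is $s(\mathbf 1-w/p)$, and $s_\varepsilon(v^+)=s(\mathbf 1+w)^{-1/p}$. Hence $\xi_i^+=\chi(w_i)$, where

$$\chi(t)=p\big[(1-t/p)(1+t)^{1/p}-1\big],\qquad\chi'(t)=-(1+1/p)\,t\,(1+t)^{1/p-1}.$$

For $|t|\le1/4$ we have $|\chi'(t)|\le2|t|$, and so $|\chi(t)|\le t^2$. ∎

## VI. Convergence of the algorithm

The matrices $H,A$ and the numbers $g,\tau,L$ are fixed in this section. Call $(c,\varepsilon,d)$ *admissible* if the corresponding QP is feasible, $q+g\Omega/\tau^2\le L$, $\varepsilon\ge\tau$, and $\frac12\le d_i\le2$ for all $i$.

### A. Key properties of the smoothed system

The first lemma supplies the lower bound on $s$ required by Lemma 1. The shift $\varepsilon d$ takes the place of a constraint qualification.

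**Lemma 2.** *Let $(c,\varepsilon,d)$ be admissible, $v>0$ and $\|\xi\|_\infty\le1$. Then:*

1. *$s_i\ge\varepsilon/4$ for all $i$.*
2. *$y(v)>-2\varepsilon\mathbf 1$ and $\pi(v)\le2\varepsilon$.*
3. *If $\varepsilon=\tau$ and $d=2\cdot\mathbf 1$, then $g\|v\|_\infty\le2L\tau$.*

*Proof.* Put $y=y(v)$ and $\lambda=s/\varepsilon$. Since $p\ge50$,

$$v_i=\frac{\varepsilon}{pg}\lambda_i^{-p},\qquad-\varepsilon d_i<y_i\le\varepsilon(1.02\lambda_i-d_i).\tag{12}$$

Convexity and $\nabla J(z(v))=-A^Tv$ give

$$\Omega\ge J(z^*)-J(z(v))\ge v^T(y^*-y)\ge-v^Ty.$$

Substituting (12),

$$\sum_i\lambda_i^{-p}(d_i-1.02\lambda_i)\le pg\Omega/\varepsilon^2\le p(L-q).\tag{13}$$

Result 1: A negative term in (13) has $\lambda_i>1/2.04$, so it is at least $-1.02\lambda_i^{1-p}\ge-2.04^p$. A term with $\lambda_i<1/4$ is at least $0.245\cdot4^p$. If such a term existed, we would have $0.245\cdot4^p\le pL\cdot2.04^p$, contradicting (9).

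Result 2: The lower bound is part of (12). If $\lambda_i\le1$ then $y_i\le\varepsilon$, and otherwise $gv_i<\varepsilon$. Thus $-2\varepsilon<\min(gv_i,y_i)\le\varepsilon$.

Result 3: Every term in (13) is now at least $-1$. If $\lambda_i<1$, this gives $0.98\lambda_i^{-p}\le pL$. Hence $gv_i/\tau=\lambda_i^{-p}/p\le2L$, which also holds when $\lambda_i\ge1$. ∎

**Lemma 3.** *Let $(c,\varepsilon,d)$ and $(c',\varepsilon',d')$ be admissible, with*

$$\|c'-c\|_\infty\le\alpha\varepsilon,\qquad(1-\alpha)\varepsilon\le\varepsilon'\le\varepsilon,\qquad\|d'-d\|_\infty\le\alpha.$$

*Suppose $v>0$ has $\|\xi\|_\infty\le\eta/2$ for the first triple. Then one Newton step for the second triple gives $v^+>0$ with $\|\xi^+\|_\infty\le\eta/2$.*

*Proof.* At fixed $v$, entry $i$ of the numerator in (11) changes by at most $4\alpha\varepsilon$. By Lemma 2 this is at most $16\alpha s_i$. The denominator is divided by $\kappa=(\varepsilon/\varepsilon')^{1+1/p}\in[1,1+2\alpha]$. The residual for the second triple therefore satisfies

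$$1+\xi_i'/p=\kappa(1+\xi_i/p+\theta_i),\qquad|\theta_i|\le16\alpha.$$

It follows that $\|\xi'-\xi\|_\infty\le20p\alpha=\eta/2$, so $\|\xi'\|_\infty\le\eta$. Now apply Lemma 2 and then Lemma 1 to the second triple. ∎

### B. Global convergence and warmstarting

**Theorem 1.** *Let (A1) and (7) hold. Algorithm 1 is well defined and takes at most*

$$\Big\lceil\alpha^{-1}\max\big\{\tfrac32,\ \ln(8\bar\pi/\tau)\big\}\Big\rceil=O\big(\Gamma^2\,p\,\log(2+\bar\pi/\tau)\big)$$

*Newton steps. Its output satisfies*

$$\pi(v)\le2\tau,\qquad Az<b+2\tau\mathbf 1,\qquad\|A(z-z^*)\|_\infty\le6\Gamma\tau,\qquad g\|v\|_\infty\le2L\tau.\tag{14}$$

*Proof.* We first show that the initial triple is admissible. By (3), $g\bar v_i\ge-\bar\pi$ and $\bar y_i\ge-\bar\pi$ for all $i$. Moreover, $\bar y_i>\bar\pi$ implies $|g\bar v_i|\le\bar\pi$. Step 2 therefore gives $g\|v-\bar v\|_\infty\le\bar\pi+\varepsilon/p$, and so

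$$\|y(v)-\bar y\|_\infty\le\varepsilon/4.\tag{15}$$

If $\bar y_i>\bar\pi$, then $s_i=\varepsilon+\bar y_i$. Otherwise $|\bar y_i|\le\varepsilon/8$ and $s_i\le\varepsilon+(\bar y_i)_+$. In this second case (7) and (9) also give

$$pgv_i/\varepsilon\le1+2pL\le(8/7)^p,$$

so that $s_i\ge7\varepsilon/8$. In both cases $3\varepsilon/4\le s_i-\bar y_i\le9\varepsilon/8$. Together with (15), this yields $1/2\le d_i\le11/8$.

Step 3 makes $\xi=0$. All later triples are admissible, and Lemma 3 preserves $v>0$ and $\|\xi\|_\infty\le\eta/2$. After the stated number of steps, $\varepsilon=\tau$ and $d=2\cdot\mathbf 1$. Lemma 2 and Proposition 1 then give (14). ∎

The last inequality in (14) allows the output to serve as the next guess without enlarging $L$.

### C. Tracking with a single step

**Theorem 2.** *Consider QPs indexed by $j=0,1,\dots$ with common $H$ and $A$. Suppose that each satisfies (A1) and $q+g\Omega_j/\tau^2\le L$, and that $\|c_{j+1}-c_j\|_\infty\le\alpha\tau$. Solve the first by Algorithm 1. For each later QP, take one Newton step on $F_{\tau,2\cdot\mathbf 1}$ from the preceding iterate. Then (14) holds for every $j$.*

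*Proof.* The output of Algorithm 1 has $\|\xi\|_\infty\le\eta/2$, and Lemma 3 propagates this bound. Apply Lemma 2 and Proposition 1. ∎

## VII. Application to predictive control

Assume (A2) and (A3) throughout. The constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $K$ and the fixed matrices in (4).

### A. Key properties of the plant

Since $\Phi_K$ is Hurwitz, there are $h_0,\mu\in(0,1]$ such that

$$\|(I+h\Phi_K)^k\|\lesssim e^{-\mu hk}\qquad(0<h\le h_0,\ k\ge0).\tag{16}$$

We take $h\le h_0$. By (A2), we may change output coordinates, leaving $SC$ unchanged, so that $C\Psi R^{-1}\Psi^TC^T=I$. The matrix $E=R^{-1}\Psi^TC^T$ then satisfies

$$C\Psi E=I,\qquad E^TR=C\Psi.\tag{17}$$

A *trajectory* will mean a solution $w=(x,u)$ of the dynamics in (4) with $x_0=0$. We use three elementary facts.

*Pointwise bound.* Let the weights $\omega_k>0$ satisfy $\omega_{k+1}\le e^h\omega_k$. The dynamics imply

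$$\omega_{k+1}\|x_{k+1}\|^2-\omega_k\|x_k\|^2\lesssim h\omega_k(\|x_k\|^2+\|u_k\|^2).$$

Summing gives, for any initial state,

$$\max_k\omega_k\|x_k\|^2\lesssim\omega_0\|x_0\|^2+h\sum_{k=0}^{N-1}\big(\omega_{k+1}\|x_{k+1}\|^2+\omega_k\|u_k\|^2\big).\tag{18}$$

*Correction.* Given a forcing sequence $\delta_k$, define $w^\delta=(x^\delta,u^\delta)$ by $x_0^\delta=0$ and

$$u^\delta_k=Kx^\delta_k-EC\delta_k,\qquad x^\delta_{k+1}=x^\delta_k+h(\Phi x^\delta_k+\Psi u^\delta_k+\delta_k).$$

Then $x^\delta_{k+1}=(I+h\Phi_K)x_k^\delta+h(I-\Psi EC)\delta_k$. By (A3), (16) and (17),

$$Cx^\delta_k=0,\qquad\|x_k^\delta\|\lesssim h\sum_{l=1}^ke^{-\mu h(k-l)}\|\delta_{l-1}\|.\tag{19}$$

*Lifting.* Given $\zeta_0=0$ and $\zeta_1,\dots,\zeta_N\in\mathbb R^m$, write $\Delta\zeta_k=\zeta_{k+1}-\zeta_k$. Take $\delta_k=\Phi\Psi E\zeta_k$ and set

$$\bar x_k=\Psi E\zeta_k+x_k^\delta,\qquad\bar u_k=h^{-1}E\Delta\zeta_k+u_k^\delta.\tag{20}$$

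Direct substitution shows that $\bar w=(\bar x,\bar u)$ is a trajectory with $C\bar x_k=\zeta_k$. By (19), both $\|\bar x_k\|$ and $\|u^\delta_k\|$ are $O(\max_l\|\zeta_l\|)$.

### B. A maximum principle for polyhedral constraints

We first treat a vector of integrators. The ordinary maximum principle does not apply, because the rows of $S$ couple the components with arbitrary signs.

**Lemma 4.** *Let $D_{ki}\ge0$ and $|r_{ki}|\le1$. Let $\zeta$, with $\zeta_0=0$, minimize*

$$\frac1{2h}\sum_{k=0}^{N-1}\|\Delta\zeta_k\|^2+\frac h2\sum_{k=1}^N\|\zeta_k\|^2+\frac12\sum_{k=1}^N\sum_iD_{ki}(S_i\zeta_k-r_{ki})^2.\tag{21}$$

*Then $\max_k\|\zeta_k\|$ is bounded by a constant depending only on $S$.*

*Proof.* Let $\mathcal U$ be the finite family consisting of $\mathbb R^m$ and all intersections of the spaces $\ker S_i$. Let $\Pi_U$ be the orthogonal projector onto $U\in\mathcal U$, and let $\vartheta$ be the smallest nonzero value of $\|\Pi_US_i^T\|$. Define

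$$t_0=0,\qquad t_{j+1}=t_j+\vartheta^{-2}\big(1+\|S\|\sqrt{t_j}\big)^2.$$

Choose $k\in\{0,\dots,N\}$ and $U\in\mathcal U$ to maximize

$$\|\Pi_U\zeta_k\|^2+t_{\operatorname{codim}U}.\tag{22}$$

Put $j=\operatorname{codim}U$ and $a=\Pi_U\zeta_k$. Suppose $a\ne0$, so that $k\ge1$. Comparison with $(k,\mathbb R^m)$ gives $\|\zeta_k-a\|^2\le t_j$. We claim that

$$(S_i\zeta_k-r_{ki})\,S_ia\ge0\quad\text{for every }i.\tag{23}$$

If $\Pi_US_i^T=0$, then $S_ia=0$. Otherwise $U'=U\cap\ker S_i$ has codimension $j+1$, and comparison with $(k,U')$ gives

$$\frac{(S_ia)^2}{\|\Pi_US_i^T\|^2}=\|a\|^2-\|\Pi_{U'}\zeta_k\|^2\ge t_{j+1}-t_j.$$

Hence $|S_ia|\ge1+\|S\|\sqrt{t_j}\ge|S_i(\zeta_k-a)-r_{ki}|$, which proves (23).

Differentiating (21) with respect to $\zeta_k$ in the direction $a$ yields

$$\frac1h\sum_{l=k\pm1,\ l\le N}a^T(\zeta_k-\zeta_l)+h\|a\|^2+\sum_iD_{ki}(S_i\zeta_k-r_{ki})S_ia=0.$$

Comparison with $(l,U)$ shows that $\|\Pi_U\zeta_l\|\le\|a\|$, so the first sum is nonnegative. The last sum is nonnegative by (23). This contradicts $a\ne0$.

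The maximum in (22) therefore equals $t_j\le t_m$. Taking $U=\mathbb R^m$ gives $\|\zeta_l\|^2\le t_m$ for every $l$. ∎

### C. Uniform sensitivity

**Theorem 3.** *Under (A2) and (A3), there is a constant $\bar\Gamma$ such that the QP obtained from (4) has $\Gamma\le\bar\Gamma$ for all $N\ge1$ and $0<h\le h_0$.*

*Proof.* Fix $D\in\mathcal D$ and $\|r\|_\infty\le1$. Let $z=(u,\sigma)$ be the minimizer in Result 1 of Proposition 1, and let $w=(x,u)$ be its trajectory. We must bound $r-Az$.

*Step 1: Eliminating the soft constraints.* Consider a soft row with weight $D_0$ and datum $r_0$. Minimization over its slack variable gives $\sigma_{ki}=t(W_ix_k-r_0)$, where $t=D_0/(D_0+h)\in[0,1)$. The remaining cost is $\frac h2t(W_ix_k-r_0)^2$. It therefore suffices to prove $\max_k\|x_k\|\lesssim1$.

From now on, $D_{ki}$ and $r_{ki}$ refer to the hard rows. Stationarity says that, for every trajectory $w'=(x',u')$,

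$$\mathcal A(w,w')+\sum_{k,i}D_{ki}(S_iCx_k-r_{ki})S_iCx_k'=h\sum_{k=1}^Nl_k^Tx'_k,\tag{24}$$

where

$$\mathcal A(w,w')=h\sum_{k=1}^Nx_k^TQ_kx_k'+h\sum_{k=0}^{N-1}u_k^TRu'_k+x_N^TPx'_N.$$

Here $Q\preceq Q_k\preceq Q+W^TW$ and $\|l_k\|\lesssim1$.

*Step 2: Subtracting the integrator solution.* Let $\zeta$ minimize (21), and let $\bar w$ be its lift (20). By Lemma 4, the vectors $\zeta_k$, $\bar x_k$ and $\bar u_k-h^{-1}E\Delta\zeta_k$ are uniformly bounded. Put $\tilde w=w-\bar w$. Test the stationarity condition of (21) with $Cx'$ and subtract it from (24). The result is

$$\mathcal A(\tilde w,w')+\sum_{k,i}D_{ki}(S_iC\tilde x_k)(S_iCx'_k)=\ell(w'),\tag{25}$$

where

$$\ell(w')=h\sum_{k=1}^N(l_k+C^T\zeta_k)^Tx_k'-\mathcal A(\bar w,w')+\sum_{k=0}^{N-1}\Delta\zeta_k^TC(\Phi x_k'+\Psi u_k').$$

By (17), the part $h^{-1}E\Delta\zeta_k$ of $\bar u_k$ contributes $\sum_k\Delta\zeta_k^TC\Psi u'_k$ to $\mathcal A(\bar w,w')$. This cancels the matching term in the last sum. The only remaining term containing $\Delta\zeta$ can be summed by parts:

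$$\sum_{k=0}^{N-1}\Delta\zeta_k^TC\Phi x'_k=\zeta_N^TC\Phi x_N'-h\sum_{k=0}^{N-1}\zeta_{k+1}^TC\Phi(\Phi x'_k+\Psi u_k').$$

All coefficients are now bounded, and so

$$|\ell(w')|\lesssim h\sum_{k=0}^{N-1}\big(\|x_{k+1}'\|+\|u'_k\|\big)+\|x_N'\|.\tag{26}$$

*Step 3: A localized energy estimate.* Fix $j\in\{1,\dots,N\}$. Let $\omega_k=e^{-\kappa h|k-j|}$, where $\kappa\in(0,\mu]$ is chosen below, and define

$$\|w\|_\omega^2=h\sum_{k=0}^{N-1}\big(\omega_{k+1}\|x_{k+1}\|^2+\omega_k\|u_k\|^2\big)+\omega_N\|x_N\|^2.$$

The norm $\|\cdot\|_{1/\omega}$ uses the reciprocal weights.

The sequence $\omega\tilde w=(\omega_k\tilde x_k,\omega_k\tilde u_k)$ need not obey the dynamics. We correct it with

$$\delta_k=-h^{-1}(\omega_{k+1}-\omega_k)\tilde x_{k+1}.$$

Then $w'=\omega\tilde w+w^\delta$ is a trajectory, and $Cx_k'=\omega_kC\tilde x_k$ by (19). For this $w'$, the sum in (25) is nonnegative regardless of the size of $D$.

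We have $\|\delta_k\|\le2\kappa\omega_{k+1}\|\tilde x_{k+1}\|$. Since $\kappa\le\mu$, (19) gives

$$\omega_k^{-1/2}\|x^\delta_k\|\lesssim\kappa h\sum_{l=1}^ke^{-\mu h(k-l)/2}\,\omega_l^{1/2}\|\tilde x_l\|.$$

Use Young's convolution inequality for the sum over $k$, the Cauchy-Schwarz inequality for $k=N$, and the formula for $u^\delta$. These yield

$$\|w^\delta\|_{1/\omega}\lesssim\kappa\|\tilde w\|_\omega,\qquad\text{and hence}\qquad|\mathcal A(\tilde w,w^\delta)|\le c_1\kappa\|\tilde w\|^2_\omega.$$

By (18) and $Q,R\succ0$, we also have $\mathcal A(\tilde w,\omega\tilde w)\ge c_0\|\tilde w\|_\omega^2$. The constants $c_0,c_1>0$ do not depend on $\kappa$.

Choose $\kappa=\min(\mu,c_0/(2c_1))$. Then (25), (26) and the Cauchy-Schwarz inequality give

$$\frac{c_0}2\|\tilde w\|_\omega^2\le\ell(w')\lesssim\Big(1+h\sum_k\omega_k\Big)^{1/2}\|w'\|_{1/\omega}\lesssim\|\tilde w\|_\omega,$$

because $h\sum_k\omega_k\le1+2/\kappa$. Thus $\|\tilde w\|_\omega\lesssim1$. Since $\omega_j=1$, (18) gives $\|\tilde x_j\|\lesssim1$, and therefore $\|x_j\|\lesssim1$. The index $j$ was arbitrary. ∎

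### D. Iteration and tracking bounds

**Theorem 4.** *Let (A2) and (A3) hold, and let $N\ge1$, $0<h\le h_0$, $0<\tau\le1$ and $\varrho\ge1$. The parameters of Algorithm 1 can be chosen with*

$$p=O\Big(\log\frac{2N\varrho}{h\tau}\Big)$$

*so that the following hold for (4), for all bounds $\beta_k,\gamma_k\ge0$ and all initial states of norm at most $\varrho$.*

1. *From $\bar v=0$, the algorithm takes $O(p\log(2+\|x_0\|/\tau))$ Newton steps.*
2. *From its output for another initial state $x_0'$, it takes $O(p\log(2+\|x_0-x_0'\|/\tau))$ Newton steps.*
3. *In both cases the output satisfies (14) with $\Gamma\le\bar\Gamma$, and $\max_k\|u_k-u_k^*\|=O(\tau\sqrt N/h)$.*

*Proof.* Since $\|Az\|^2\lesssim h^{-1}z^THz$, we have $\|G\|\lesssim1/h$. We may therefore take $g=O(\sqrt N/h)$.

Apply $u_0=Kx_0-h^{-1}EC(I+h\Phi_K)x_0$, followed by $u_k=Kx_k$, and set $\sigma_k=Wx_k$. Then $Cx_k=0$ for $k\ge1$, so this choice is feasible. Its cost is $O(\|x_0\|^2/h)$ by (16). Since the cost in (4) is nonnegative, the same bound holds for $\Omega$. We can thus take $L=O(N\varrho^2/(h\tau)^2)$, which gives the stated $p$.

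The vector $c$ is the slack of the unconstrained minimizer. That minimizer is linear in $x_0$ and has $\sigma=0$. Comparison with $u_k=Kx_k$ shows that its cost is $O(\|x_0\|^2)$. By (18) with unit weights, all its states are $O(\|x_0\|)$. Consequently

$$\pi(0)\lesssim\|x_0\|,\qquad\|c-c'\|_\infty\lesssim\|x_0-x_0'\|.\tag{27}$$

For the warm start, (14) ensures (7) and gives $\bar\pi\le2\tau+\|c-c'\|_\infty$. Theorems 1 and 3 now prove Results 1 and 2, as well as (14).

For the input error, note that $z-z^*$ lies in the range of $H^{-1}A^T$. It therefore minimizes $z'^THz'$ subject to $Az'=A(z-z^*)$. We construct a competitor. Let $\zeta_k=S^\dagger SC(x_k-x_k^*)$, where $S^\dagger$ is the pseudoinverse, so that $\zeta_k=O(\tau)$. Lift $\zeta$ by (20), and choose $\sigma_k=O(\tau)$ to match the soft rows. This competitor has cost $O(N\tau^2/h)$. Hence $h\|u_k-u_k^*\|^2\lesssim N\tau^2/h$. ∎

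Reducing $\tau$ by a polynomial factor thus makes the inputs accurate as well, and the iteration count remains polylogarithmic. With a Riccati solver of logarithmic depth [24], the whole computation has nearly linear work and polylogarithmic parallel depth.

**Corollary 1.** *Let (A2) and (A3) hold, with $h\le h_0$ and fixed bounds $\beta_k,\gamma_k\ge0$. Suppose the measured states satisfy $\|\hat x_j\|\le\varrho$ and $\|\hat x_{j+1}-\hat x_j\|\le Mh$. For a suitable $\tau=O(h\log(2N/h))$, one run of Algorithm 1 followed by one Newton step per sample gives*

$$\max_k\|SC(x_k-x_k^*)\|_\infty=O\big(h\log(2N/h)\big)$$

*at every sample. Here $x$ and $x^*$ are the computed and optimal predictions, and the constants also depend on $\varrho$ and $M$.*

*Proof.* Choose $L$ as in Theorem 4 for the tolerance $h$. This choice remains valid for every $\tau\ge h$, and it gives $\alpha^{-1}=O(\log(2N/h))$. By (27), $\|c_{j+1}-c_j\|_\infty\le c_2Mh$ for a constant $c_2$. Apply Theorem 2 with $\tau=\max(h,c_2Mh/\alpha)$. ∎

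Up to the logarithm, this error has the same order as the distance the optimal prediction can move in one period.

**Remark 2.** If $\beta_k\ge2\tau\mathbf 1$, the method can be run with $\beta_k$ tightened by $2\tau\mathbf 1$. By (14), every returned prediction then satisfies the original hard constraints strictly. By Proposition 1, the error in $Az$ increases by only $O(\tau)$.

**Remark 3.** If $Nh\le T$, all results of this section hold without (A3), with constants depending on $T$. Take $K=-EC\Phi$. Then $C\Phi_K=0$, and (16) holds for $k\le N$ with $\mu=1$ and constant $e^{(1+\|\Phi_K\|)T}$. No other property of $K$ was used. This covers unstable and nonminimum phase plants under refinement of a fixed prediction interval.

## VIII. Conclusion

With power-law smoothing, the number of Newton steps needed for a strictly convex QP is controlled, up to logarithms, by the max-norm sensitivity of its solution. For MPC with polyhedral hard constraints on a minimum phase output of relative degree one and soft constraints on the other states, that sensitivity is independent of the horizon and the sampling period. This yields polylogarithmic iteration bounds and tracking with one step per sample, without linear independence, strict complementarity or unique multipliers.

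The constants are conservative, and the method has not been tested numerically. Corollary 1 concerns the predicted outputs and does not establish closed-loop stability of the one-step scheme. That question remains open, as does the treatment of hard constraints of higher or mixed relative degree.

## References

[1] C. V. Rao, S. J. Wright, and J. B. Rawlings, "Application of interior-point methods to model predictive control," *J. Optim. Theory Appl.*, vol. 99, 1998.

[2] D. Liao-McPherson, M. Huang, and I. Kolmanovsky, "A regularized and smoothed Fischer-Burmeister method for quadratic programming with applications to model predictive control," arXiv:1807.03214, 2018.

[3] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, 1992.

[4] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Math. Program.*, vol. 44, 1989.

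[5] L. Wu and R. D. Braatz, "A quadratic programming algorithm with $O(n^3)$ time complexity," arXiv:2507.04515, 2025.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[7] J. Burke and S. Xu, "Complexity of a noninterior path-following method for the linear complementarity problem," *J. Optim. Theory Appl.*, vol. 112, 2002.

[8] I. P. A. Papadopoulos and M. Hintermüller, "Mesh-dependent iteration count growth in primal-dual active set strategies," arXiv:2607.26622, 2026.

[9] M. Diehl, H. G. Bock, and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

[10] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

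[11] S. J. Jones, D. Liao-McPherson, and M. M. Nicotra, "A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems," arXiv:2605.06991, 2026.

[12] A. Vladu, "Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices," arXiv:2504.20619, 2025.

[13] C.-H. Liu, A. Sidford, and T.-W. Tu, "Near-optimal parallel M-matrix scaling," arXiv:2610.22302, 2026.

[14] X.-C. Tai, "Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities," *Numer. Math.*, vol. 93, 2003.

[15] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," in *Proc. STOC*, 2021.

[16] D. den Hertog, C. Roos, and T. Terlaky, "Inverse barrier methods for linear programming," *RAIRO Oper. Res.*, vol. 28, 1994.

[17] J. Peng, C. Roos, and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization," *Math. Program.*, vol. 93, 2002.

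[18] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. FOCS*, 2017.

[19] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," *Math. Program.*, vol. 106, 2006.

[20] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[21] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, 1996.

[22] L. Grüne, M. Schaller, and A. Schiela, "Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control," *SIAM J. Control Optim.*, vol. 57, 2019.

[23] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

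[24] J. Sousa-Pinto, "Rake-compress Riccati recursions for parallel scenario-tree model predictive control," arXiv:2608.01332, 2026.
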